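# Asymptotically exact data-driven inference on nonlinearity measures of incrementally stable polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinearity measure of a system is the smallest $\ell_2$-gain of the error between the system and a linear model. For unknown discrete-time polynomial systems, Martin and Allgöwer bound it from noisy input-state data by a semi-definite program. We replace their sufficient condition by a hierarchy of such programs, which optimize jointly over a polynomial storage function and a finite impulse response model of memory $m$. We assume that the operation set is a compact neighbourhood of the origin and that the data satisfy a rank condition. If all systems consistent with the data keep the operation set invariant and are incrementally exponentially stable, then the limit for growing degree lies within $C/(m+1)$ of the best bound that the data permit, with explicit $C$. Uniformly over this class, the rate is optimal for such models up to a factor $\ln^2m$. Under only an $\ell_2$-bound on the state, the hierarchy converges to the best gain bound valid for all initial states, which never exceeds the earlier bound.

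**Index Terms.** Data-driven system analysis, nonlinearity measures, sum-of-squares optimization.

## I. Introduction

A linear model with a guaranteed error bound makes linear robust control applicable to a nonlinear plant. The smallest achievable error gain is the additive error nonlinearity measure (AE-NLM) [2], [3]. When the plant is known only through measurements, the model and its bound have to be inferred from data, and any conservatism in this step carries over to the controller.

Over finite horizons, such inferences are available for Lipschitz operators [4] and for linear time-invariant (LTI) systems [5]. Over arbitrary horizons, [6] and [7] verify dissipativity from noisy data by sum-of-squares (SOS) optimization. See [8] for a survey and [9] for a recent treatment of Lurye systems.

The closest work is that of Martin and Allgöwer [1], whose Theorem 10 computes a linear model and a bound on the AE-NLM of a polynomial system by one semi-definite program (SDP). It uses a superset of the consistent coefficients, a single quadratic storage function, and a single model of the plant's order. The consistency results in [1] concern the supersets and not the resulting bound. To our knowledge, no later method removes this conservatism. Converse SOS results are known for Lyapunov functions [10] and barrier certificates [11], and a convergent hierarchy is known for finite-horizon data-driven optimal control [12]. They cover neither gain inequalities nor the search for a model.

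This paper makes three contributions, all for compact operation sets containing the origin in their interior and for data of full rank.

First, Theorem 12 provides a convergent SDP hierarchy. Under an $\ell_2$-bound on the state, it converges to the best gain bound valid for all initial states, so its limit is at least as good as [1, Theorem 10]. Under invariance and incremental exponential stability of all consistent systems, the limit is the best bound that any method can guarantee from the data. Moreover, restricting the model to a finite impulse response (FIR) of memory $m$ costs at most $C/(m+1)$.

Second, Theorem 16 shows that this cost can be of order $1/(m\ln^2m)$ within a class of systems with fixed dimensions, degree and stability constants.

Third, if the true system is incrementally exponentially stable and strictly invariant, Corollary 17 shows that the limit approaches the true AE-NLM as the consistent set shrinks. We give such a system with AE-NLM zero for which the SDP of [1] is infeasible for every data set.

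These improvements require larger SDPs and models of higher order, and we prove no bound on the necessary SOS degree.

Section II fixes the setting, and Section III identifies the tightest possible inferences. Section IV develops the hierarchy, which Section V extends to related properties. Section VI studies its accuracy with respect to the memory and the data.

## II. Problem formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, and $\|\cdot\|$ for the $\ell_2$-norm of a signal over the time interval under consideration. The set of SOS polynomials in $v$ is $\mathrm{SOS}[v]$. An SOS matrix has the form $Q^TQ$ with a polynomial matrix $Q$.

We twice use the following fact, which we call *Finsler's argument*. Let $a$ and $b\ge0$ be continuous on a compact set, with $a>0$ wherever $b=0$. Then $a+\lambda b>0$ for all large $\lambda$, because $b$ is bounded away from zero on $\{a\le0\}$.

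### B. Nonlinearity measure

Consider the systems
$$H_F:\quad x(t+1)=Fz(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),\tag{1}$$
where $F\in\mathbb R^{n_x\times n_z}$, and $z,h$ are known polynomial vectors vanishing at the origin. The operation set is
$$\mathbb P=\{(x,u):p_i(x,u)\le0,\ i=1,\dots,n_P\}$$
with polynomials $p_i$. A trajectory on $\{0,\dots,T\}$ is *admissible* if $(x(t),u(t))\in\mathbb P$ at all these times.

Let $\mathcal G$ be the set of causal, stable LTI systems of any finite order. Let $\mathcal G_m\subset\mathcal G$ consist of the FIR models $(Gu)(t)=\sum_{j=0}^mg_ju(t-j)$. Models always start at rest.

**Definition 1 (AE-NLM).** Let $\gamma_F(G)$ be the supremum of $\|y-Gu\|/\|u\|$ over all admissible trajectories of $H_F$, of any length, with $x(0)=0$ and $u\neq0$. The AE-NLM of $H_F$ is $\Phi_{\rm AE}(F)=\inf_{G\in\mathcal G}\gamma_F(G)$.

### C. Problem setup

The true coefficient matrix $F^*$ is unknown. We are given samples
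$$\tilde x_i^+=F^*\tilde z_i+\tilde d_i,\qquad \tilde z_i=z(\tilde x_i,\tilde u_i),\qquad i=1,\dots,S.$$
The following assumption holds throughout.

**Assumption 2 (Operation set and data).** The set $\mathbb P$ contains the origin in its interior, and $|(x,u)|\le R$ on $\mathbb P$ for a known $R$. The matrix $[\tilde z_1\ \cdots\ \tilde z_S]$ has full row rank. The noise satisfies
$$\begin{bmatrix}1\\ \tilde d_i\end{bmatrix}^T\varDelta_i\begin{bmatrix}1\\ \tilde d_i\end{bmatrix}\le0$$
for known symmetric matrices $\varDelta_i$ whose lower right $n_x\times n_x$ blocks are positive definite.

The noise model and the rank condition are those of [1, Assumption 5 and Proposition 8].

## III. Exact set-membership and tightest inferences

This section determines what can be concluded from the data in principle. The coefficients consistent with the samples form the set
$$\Sigma=\{F:q_i(F)\le0,\ i=1,\dots,S\},\qquad q_i(F)=\begin{bmatrix}1\\ \tilde x_i^+-F\tilde z_i\end{bmatrix}^T\varDelta_i\begin{bmatrix}1\\ \tilde x_i^+-F\tilde z_i\end{bmatrix},$$
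which contains $F^*$. By Assumption 2, the quadratic part of $\sum_iq_i$ is positive definite. Since non-negative quadratic polynomials are SOS, there are $\tau,R_\Sigma>0$ with
$$R_\Sigma^2-\|F\|_{\rm Fr}^2+\tau\sum_iq_i\in\mathrm{SOS}[F].\tag{2}$$
In particular, $\Sigma$ is compact.

**Definition 3 (Tightest inferences).** The worst-case bound and the common-model bound are
$$\Phi^{\rm w}=\sup_{F\in\Sigma}\Phi_{\rm AE}(F),\qquad \Phi^{\rm c}=\inf_{G\in\mathcal G}\sup_{F\in\Sigma}\gamma_F(G).$$
Further, let $\hat\gamma(G)$ be the infimum of all $\gamma\ge0$ for which there is a $c$ such that
$$\|y-Gu\|\le\gamma\|u\|+c|x(0)|\tag{3}$$
for all $F\in\Sigma$ and all admissible trajectories. Put $\hat\Phi=\inf_{G\in\mathcal G}\hat\gamma(G)$.

Clearly, $\Phi_{\rm AE}(F^*)\le\Phi^{\rm w}\le\Phi^{\rm c}\le\hat\Phi$. Any $F\in\Sigma$ could have generated the data. Hence no guaranteed bound on the AE-NLM is below $\Phi^{\rm w}$, and no guaranteed error bound for a specific model is below $\Phi^{\rm c}$.

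Our bounds are valid without further hypotheses. Their convergence requires one of the next two.

**Assumption 4 (Bounded state energy).** There is a $\kappa$ with $\|x\|\le\kappa(\|u\|+|x(0)|)$ for all $F\in\Sigma$ and all admissible trajectories.

**Assumption 5 (Invariance and incremental stability).** We have $\mathbb P=\mathbb X\times\mathbb U$, and $Fz(\mathbb P)\subseteq\mathbb X$ for all $F\in\Sigma$. There are $M\ge1$ and $\rho\in(0,1)$ such that
$$|x(t)-x'(t)|\le M\rho^t|x(0)-x'(0)|\tag{4}$$
for any two admissible trajectories with the same $F\in\Sigma$ and the same input.

Under Assumption 5, fix constants such that $|Fz(0,u)|\le L_u|u|$ and $|h(x,u)-h(x',u)|\le L_h|x-x'|$ for $F\in\Sigma$, $x,x'\in\mathbb X$, $u\in\mathbb U$. Define
$$C=\frac{L_hML_u}{(1-\rho)^2}.\tag{5}$$

**Lemma 6 (Restarts and perturbations).** Let Assumption 5 hold and let $F,F'\in\Sigma$.

(a) For an input with values in $\mathbb U$, let $x^{(s)}$ be the solution with $x^{(s)}(s)=0$. Then, for $0\le s\le t$,
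$$|x^{(0)}(t)-x^{(s)}(t)|\le ML_u\sum_{0\le r<s}\rho^{t-1-r}|u(r)|.$$

(b) Assumption 4 holds. Moreover, $H_F$ satisfies (3) with $\gamma=\gamma_F(G)$ and $c=L_hM/(1-\rho)$. In particular, $\hat\gamma(G)=\sup_{F\in\Sigma}\gamma_F(G)$.

(c) For all $G\in\mathcal G$, we have $|\gamma_F(G)-\gamma_{F'}(G)|\le L_\Sigma\|F-F'\|_{\rm Fr}$, where $L_\Sigma$ depends only on $M,\rho,L_u,L_h,z$ and $\mathbb P$.

*Proof.* At time $r+1$, the solutions $x^{(r)}$ and $x^{(r+1)}$ differ by $Fz(0,u(r))$. Applying (4) and summing over $r<s$ gives (a).

For $s=t$, Young's convolution inequality yields $\|x^{(0)}\|\le ML_u\|u\|/(1-\rho)$. For any initial state, (4) gives $\|x-x^{(0)}\|\le M|x(0)|/(1-\rho)$. This proves (b).

For (c), telescope over the solutions that start at zero, follow $F'$ until time $r$, and follow $F$ afterwards. They remain in $\mathbb X$, so
$$|x_{F'}(t)-x_F(t)|\le M\sum_{r<t}\rho^{t-1-r}\,|(F'-F)z(x_{F'}(r),u(r))|.$$
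Now use $|z(x,u)|\le L_z|(x,u)|$ on $\mathbb P$ for some $L_z$, the bound on $\|x^{(0)}\|$, and Young's inequality. ∎

## IV. Exact data-driven inference on the AE-NLM

We first state the SDPs and show that their bounds are valid. We then examine the three possible sources of conservatism: polynomial storage functions, the SOS relaxation, and finite memory.

Store the last $m$ inputs in a register $w_1,\dots,w_m$, and define
$$\xi=(x,w_1,\dots,w_m),\qquad \xi^+=(Fz(x,u),u,w_1,\dots,w_{m-1}),\qquad\zeta=(\xi,u),$$
$$e=h(x,u)-g_0u-\sum_{j=1}^mg_jw_j,\qquad s=\Phi|u|^2-\frac1\Phi|e|^2 .$$
With $p_0=|\zeta|^2-(m+1)R^2$, the set $K=\{\zeta:p_i\le0,\ i=0,\dots,n_P\}$ is a compact neighbourhood of the origin.

The program of level $(m,d)$ minimizes $\Phi>0$ subject to
$$\begin{aligned}&V(\xi,F)-V(\xi^+,F)+\Phi|u|^2-2\chi^Te+\Phi|\chi|^2+\sum_{i=0}^{n_P}t_ip_i+\sum_{i=1}^S\tau_iq_i\in\mathrm{SOS}[\zeta,\chi,F],\\ &V\in\mathrm{SOS}[\xi,F],\qquad V(0,F)\equiv0,\qquad t_i,\tau_i\in\mathrm{SOS}[\zeta,F].\end{aligned}\tag{6}$$
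Here $\chi\in\mathbb R^{n_y}$ is an auxiliary indeterminate, and $V,t_i,\tau_i$ have degree at most $2d$. We denote the infimum by

- $\Phi^{\rm c}_{m,d}$ if the decision variables $g_j$ are constant matrices;
- $\Phi^{\rm w}_{m,d}$ if they are polynomial matrices in $F$ of degree at most $2d$.

In both cases, $G_F\in\mathcal G_m$ is the model with coefficients $g_j(F)$. Infeasible programs have value $\infty$.

Condition (6) is affine in all decision variables and hence defines an SDP. Treating $F$ as an indeterminate with one multiplier per sample follows [6]. Fixing the filter dynamics to obtain convexity is customary for integral quadratic constraints.

**Lemma 7 (Validity of the bounds).** For any solution of (6), there is a $c$ such that (3) holds with $\gamma=\Phi$ and $G=G_F$ for all $F\in\Sigma$.

*Proof.* Setting $\chi=e/\Phi$ gives $V(\xi^+,F)-V(\xi,F)\le s$ on $K\times\Sigma$. An admissible trajectory with zero initial register stays in $K$. Summation and $V\ge0$ therefore yield
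$$\|e\|^2\le\Phi^2\|u\|^2+\Phi V(\xi(0),F).$$
Every square in $V$ vanishes at $\xi=0$, so $V=O(|\xi|^2)$ on compact sets. ∎

For the converse, a uniform polynomial approximation of a storage function is not enough, since the dissipation inequality is tight at the origin. The available storage of Willems [13] may also be discontinuous under state constraints. The next proof modifies it to handle both problems.

**Lemma 8 (Existence of SOS storage functions).** Let Assumption 4 hold and let the $g_j$ be polynomial in $F$. Suppose there are $\gamma<\Phi$ and $c$ such that (3) holds with $G=G_F$ for all $F\in\Sigma$. Then there are $\epsilon_0>0$ and $V\in\mathrm{SOS}[\xi,F]$ with $V(0,F)\equiv0$ and
$$\psi:=V(\xi,F)-V(\xi^+,F)+s\ge\epsilon_0|\zeta|^2\quad\text{on }K\times\Sigma.\tag{7}$$

*Proof.* *Step 1: a penalized problem.* Consider a path of the extended system that stays in $K$, with arbitrary initial register. The initial register affects only the first $m$ steps. Thus (3) and Assumption 4 give a uniform $c_1$ with
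$$\|e\|\le\gamma\|u\|+c_1|\xi(0)|,\qquad\|\zeta\|\le c_1(\|u\|+|\xi(0)|).$$
Since $\gamma<\Phi$, there are $\epsilon,c_2>0$ such that all these paths satisfy
$$\sum_t\big(2\epsilon|\zeta(t)|^2-s(t)\big)\le c_2|\xi(0)|^2.\tag{8}$$

For an unconstrained path with initial state $\xi$ and inputs $\mathbf u=(u(0),\dots,u(k-1))$, put
$$J_k=\sum_{t<k}\big(\epsilon|\zeta(t)|^2-s(t)\big),\qquad\Pi_k=\sum_{t<k}\operatorname{dist}(\zeta(t),K),$$
with $J_0=\Pi_0=0$. Let $B$ be a closed ball around zero containing all values of $\xi$ and $\xi^+$ on $K\times\Sigma$, and let $B_u=\{|u|\le R\}$. Set $b=c_2+1$ and fix $N\ge2$ with $b/N\le\epsilon/2$. For large $\lambda$ and all $k\le N$,
$$J_k-\lambda\Pi_k\le b|\xi|^2-\tfrac\epsilon2|\mathbf u|^2\quad\text{on }B\times B_u^k\times\Sigma.\tag{9}$$
Indeed, where $\Pi_k=0$, (8) implies (9), strictly unless $(\xi,\mathbf u)=0$. Moreover, $\Pi_k=0$ on an open neighbourhood of $(\xi,\mathbf u)=0$, uniformly in $F$. Finsler's argument applies on its complement.

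*Step 2: a continuous storage function.* On $B\times\Sigma$, define
$$W_k(\xi,F)=\max_{0\le j\le k}\ \max_{\mathbf u\in B_u^j}(J_j-\lambda\Pi_j),\qquad W=\frac1N\sum_{k=0}^{N-1}W_k.$$
These functions are continuous, and $0\le W_k\le b|\xi|^2$ for $k\le N$. For $\zeta\in K$, prepending the input $u$ to a path gives
$$W_{k+1}(\xi,F)\ge\epsilon|\zeta|^2-s+W_k(\xi^+,F).$$
Averaging over $k=0,\dots,N-1$ and using $W_0=0$, we obtain
$$W(\xi,F)-W(\xi^+,F)+s\ge\epsilon|\zeta|^2-\frac{W_N(\xi,F)}N\ge\frac\epsilon2|\zeta|^2.\tag{10}$$

*Step 3: behaviour at the origin.* The polynomial $J_k$ has no terms of degree below two in $(\xi,\mathbf u)$. Let $J_k^{(2)}$ be its quadratic part. Scaling (9) towards the origin gives
$$J^{(2)}_k\le b|\xi|^2-\tfrac\epsilon2|\mathbf u|^2.$$
Hence $J_k^{(2)}$ is strictly concave in $\mathbf u$, and $\max_{\mathbf u}J_k^{(2)}=\xi^TP_k(F)\xi$ with $P_k$ symmetric and continuous on $\Sigma$.

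Since $s\le0$ for $u=0$, appending a zero input does not decrease $J_k$, and $J_1\ge\epsilon|\xi|^2$ for $\mathbf u=0$. These inequalities pass to the quadratic parts, so $\epsilon I\preceq P_1\preceq\dots\preceq P_N$.

The maximizers defining $W_k$ and $P_k$ have non-negative value and therefore satisfy $|\mathbf u|^2\le2b|\xi|^2/\epsilon$. For small $\xi$, such inputs lie in $B_u^j$, have $\Pi_j=0$, and satisfy $J_j=J_j^{(2)}+O(|\xi|^3)$. Consequently, uniformly in $F$,
$$W=\xi^T\bar P\xi+O(|\xi|^3),\qquad \bar P=\frac1N\sum_{k=1}^{N-1}P_k\succ0.$$

*Step 4: approximation.* By Step 3, the matrix function $\mathcal X=\bar P\,W/(\xi^T\bar P\xi)\succeq0$ extends continuously to $\xi=0$, and $W=\xi^T\mathcal X\xi$. Approximate $\mathcal X^{1/2}$ uniformly on $B\times\Sigma$ by a polynomial matrix $Q$, and put $V=|Q\xi|^2$. This achieves $|V-W|\le\eta|\xi|^2$ for any prescribed $\eta>0$. As $|\xi^+|\le L|\zeta|$ on $K\times\Sigma$ for some $L$, (10) implies (7) for small $\eta$. ∎

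Putinar's theorem does not apply to $\psi$, which vanishes on $\{0\}\times\Sigma$. General results on such zero sets can be found in [14]. Here we reduce directly to the following theorem of Scherer and Hol.

**Proposition 9 (Matrix Positivstellensatz [15]).** Let $c_1,\dots,c_k$ be polynomials in $v$. Suppose that $r-|v|^2+\sum_i\sigma_ic_i$ is SOS for some $r>0$ and SOS polynomials $\sigma_i$. If a symmetric polynomial matrix $A$ is positive definite on $\{v:c_i(v)\le0\text{ for all }i\}$, then $A+\sum_ic_iS_i$ is an SOS matrix for some SOS matrices $S_i$.

**Lemma 10 (Existence of SOS multipliers).** Under the hypotheses of Lemma 8, the given $\Phi$ and $g_j$ are feasible in (6) for all large $d$.

*Proof.* The polynomial $\psi$ has no terms of degree below two in $\zeta$. Hence $\psi=\zeta^TA_0(\zeta,F)\zeta$ with a symmetric polynomial matrix $A_0$. For every $\lambda\ge0$, we also have $\psi=\zeta^TA_\lambda\zeta$, where
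$$A_\lambda=A_0+\lambda(|\zeta|^2I-\zeta\zeta^T)\succeq A_0.$$
Since the origin is interior to $K$, (7) gives $A_0(0,F)\succeq\epsilon_0I$ on $\Sigma$. Thus there is an $r>0$ with $A_\lambda\succ0$ for $|\zeta|<r$ and $F\in\Sigma$.

Now let $\zeta\in K$ with $|\zeta|\ge r$, and let $|\theta|=1$. The form $\theta^T(|\zeta|^2I-\zeta\zeta^T)\theta$ vanishes only for $\theta=\pm\zeta/|\zeta|$, and there $\theta^TA_0\theta\ge\epsilon_0$. By Finsler's argument, $A_\lambda\succ0$ on $K\times\Sigma$ for large $\lambda$.

The constraint $p_0$ and (2) supply the hypothesis of Proposition 9. Multiplying its conclusion by $\zeta^T$ and $\zeta$ shows that $\psi+\sum_it_ip_i+\sum_i\tau_iq_i$ is SOS for some SOS multipliers. Adding $\Phi|\chi-e/\Phi|^2$ gives (6). ∎

It remains to bound the cost of finite memory. We have no decay estimate for the impulse responses of nearly optimal models, so truncation gives no rate. Instead, we restart the system periodically and average over the restart times. Shift averaging is a known way to remove time variation [16], and for LTI models the construction below produces the Fejér mean.

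**Lemma 11 (From finite horizons to FIR models).** Let Assumption 5 hold and let $F\in\Sigma$. Let $\Gamma=(\Gamma_{k,l})_{0\le l\le k<N}$ be a block lower triangular matrix such that $\|y-\Gamma u\|\le\gamma\|u\|$ for all $u\in\mathbb U^N$ and $x(0)=0$. Then the model $G\in\mathcal G_{N-1}$ with
$$g_j=\frac1N\sum_{k=j}^{N-1}\Gamma_{k,k-j}$$
satisfies $\gamma_F(G)\le\gamma+C/N$.

*Proof.* By causality, it suffices to treat finitely supported inputs over the infinite horizon. Extend $u$ by zero to negative times, so that $x^{(s)}=x^{(0)}$ for $s<0$.

For $a\in\{0,\dots,N-1\}$, split $\mathbb Z$ into blocks of length $N$ starting at the times $a+N\mathbb Z$. On each block, restart $H_F$ from zero and subtract the response of $\Gamma$ to the input on that block. The concatenated error $e_a$ satisfies $\|e_a\|\le\gamma\|u\|$, and so does the mean $\bar e=\frac1N\sum_ae_a$.

As $a$ varies, a given time $t$ takes each position in its block once. Hence
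$$\bar e(t)=\frac1N\sum_{k=0}^{N-1}h\big(x^{(t-k)}(t),u(t)\big)-(Gu)(t).$$
By Lemma 6(a),
$$|y(t)-(Gu)(t)-\bar e(t)|\le\frac{L_hML_u}N\sum_{k\ge0}\sum_{j>k}\rho^{j-1}|u(t-j)|=\frac{L_hML_u}N\sum_{j\ge1}j\rho^{j-1}|u(t-j)|.$$
By Young's inequality, the right-hand side has $\ell_2$-norm at most $C\|u\|/N$. ∎

The optimal values of (6) are non-increasing in $d$. We denote their limits by $\Phi^{\rm c}_{m,\infty}$ and $\Phi^{\rm w}_{m,\infty}$.

**Theorem 12 (Asymptotically exact inference on the AE-NLM).** Let Assumption 2 hold.

(i) Every solution of (6) satisfies $\gamma_F(G_F)\le\Phi$ for all $F\in\Sigma$. In particular, $\Phi_{\rm AE}(F^*)\le\Phi$.

(ii) Under Assumption 4,
$$\Phi^{\rm c}_{m,\infty}=\inf_{G\in\mathcal G_m}\hat\gamma(G),\qquad\lim_{m\to\infty}\Phi^{\rm c}_{m,\infty}=\hat\Phi.\tag{11}$$
Moreover, $\hat\Phi$ does not exceed any bound certified by [1, Theorem 10].

(iii) Under Assumption 5, for all $m$ and with $C$ from (5),
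$$\Phi^{\rm c}\le\Phi^{\rm c}_{m,\infty}\le\Phi^{\rm c}+\frac C{m+1},\qquad\Phi^{\rm w}\le\Phi^{\rm w}_{m,\infty}\le\Phi^{\rm w}+\frac C{m+1}.$$

*Proof.* Part (i) and the lower bounds in (iii) follow from Lemma 7. Lemmas 7 and 10 give the first identity in (11). Truncating the impulse response of $G\in\mathcal G$ after $g_m$ increases $\hat\gamma(G)$ by at most $\sum_{j>m}\|g_j\|_{\rm Fr}$. This tends to zero, which gives the second identity.

A solution of [1, Theorem 10] yields a dissipation inequality with supply rate $s$ and a positive definite quadratic storage function. It holds on $\mathbb P$, for all model states and all $F$ in a superset of $\Sigma$. Summation gives (3) with $\gamma=\Phi$ for its stable model. Thus $\hat\Phi\le\Phi$.

For (iii), apply Lemma 11 with $N=m+1$ to the restriction of any $G\in\mathcal G$ to $N$ steps. This yields a $G'\in\mathcal G_m$, independent of $F$, with
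$$\gamma_F(G')\le\gamma_F(G)+\frac C{m+1}\quad\text{for all }F\in\Sigma.\tag{12}$$
Together with (11) and Lemma 6(b), this proves the bound for $\Phi^{\rm c}_{m,\infty}$.

Finally, let $\gamma>\Phi^{\rm w}+C/(m+1)$. By (12) and Lemma 6(c), each point of $\Sigma$ has a neighbourhood in $\Sigma$ on which a single $G\in\mathcal G_m$ satisfies $\gamma_F(G)<\gamma$. Since $\gamma_F$ is convex, a finite partition of unity gives a continuous map $F\mapsto G_F\in\mathcal G_m$ with $\gamma_F(G_F)<\gamma$ on $\Sigma$.

The function $\gamma_F(G)$ is Lipschitz in $F$ and in the coefficients of $G$. By compactness, the inequality therefore persists for a polynomial approximation of this map. Lemmas 6(b) and 10 now give $\Phi^{\rm w}_{m,\infty}\le\gamma$. ∎

We add four comments.

1. If $y=x$, as in the examples of [1], then (11) holds without Assumption 4. That assumption follows from (3) if $\hat\Phi<\infty$, and otherwise all terms in (11) are infinite.
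2. Lemma 11 accepts any causal $\Gamma$. Under Assumption 5, time-varying or infinite-dimensional linear models therefore cannot improve $\Phi^{\rm c}$ or $\Phi^{\rm w}$.
3. The two programs answer different questions. If all consistent systems are linear and stable, then $\Phi^{\rm w}=0$, whereas $\Phi^{\rm c}$ measures their spread. The second program thus separates nonlinearity from uncertainty, which are mixed in [1, Section IV-A], but it does not return a single model.
4. The model has order up to $mn_u$. A reduced model remains certified if its $\mathcal H_\infty$ reduction error is added to $\Phi$.

To decide when to stop, we use lower bounds from sampled inputs, in the spirit of [2].

**Proposition 13 (Converging lower bounds).** Let Assumption 5 hold. Let $(F_i,u_i)_{i\ge1}$ be dense in $\Sigma\times\mathbb U^N$, with outputs $y_i$ simulated from $x(0)=0$. Define the second-order cone programs
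$$\underline\Phi_{N,k}=\inf\{\gamma\ge0:\ \|y_i-\Gamma u_i\|\le\gamma\|u_i\|\text{ for }i\le k,\ \Gamma\text{ block lower triangular}\}.$$
Then $\underline\Phi_{N,k}\le\Phi^{\rm c}\le\lim_{k\to\infty}\underline\Phi_{N,k}+C/N$.

*Proof.* Restricting models in $\mathcal G$ to $N$ steps gives the first inequality. The values are non-decreasing in $k$ and bounded by $\Phi^{\rm c}<\infty$. Once the $u_i$ span $\mathbb R^{Nn_u}$, minimizers $\Gamma_k$ exist and are bounded. Any limit point satisfies all constraints with $\gamma=\lim_k\underline\Phi_{N,k}$. By density, it meets the hypothesis of Lemma 11 for every $F\in\Sigma$. ∎

**Algorithm 14 (Inference with prescribed accuracy $\varepsilon>0$).** For $n=1,2,\dots$:

1. Compute the upper bound $\min_{m\le n}\Phi^{\rm c}_{m,n}$.
2. Compute the lower bound $\max_{N\le n}\underline\Phi_{N,n}$.
3. If they differ by less than $\varepsilon$, return a solution of (6) whose $\Phi$ is within $\varepsilon$ of the lower bound.

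Under Assumption 5, the algorithm terminates by Theorem 12 and Proposition 13. Its model has a guaranteed error of at most $\Phi^{\rm c}+\varepsilon$. The constants $M$ and $\rho$ need not be known.

## V. Determining further input-output properties

Let $\eta(x,u)$ and $\omega(x,u)$ be known polynomial vectors vanishing at the origin, and consider the error $\eta-G\omega$. The choice $\eta=u$, $\omega=y$ gives the multiplicative input error measure, and $\omega=(u,y)$ gives linear filter design; see [1, Section V-A].

**Corollary 15 (Exact inference on filters).** Replace $y-Gu$ by $\eta-G\omega$ in Definitions 1 and 3 and in (6). Let the register store past values of $\omega$, and enlarge $R$ so that $|\omega|\le R$ on $\mathbb P$. Then Theorem 12(i) remains valid, and (11) holds under Assumption 4. Under Assumption 5, the limit in (11) equals $\Phi^{\rm c}$.

*Proof.* Assumption 4 gives $\|\omega\|\le\kappa'(\|u\|+|x(0)|)$ for some $\kappa'$, and we still have $s\le0$ for $u=0$. Hence Lemmas 7, 8 and 10 and the truncation argument carry over. Under Assumption 5, resetting $x(0)$ to zero changes $\eta$ and $\omega$ by $O(|x(0)|)$ in $\ell_2$. Since $G$ is stable, $\hat\gamma(G)=\sup_F\gamma_F(G)$. ∎

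We claim no rate in $m$ for this extension.

## VI. Further investigation of the accuracy

We now show that the rate in Theorem 12(iii) is nearly optimal, study the dependence on the data, and compare with [1] in an example.

### A. Near-optimality of the rate

**Theorem 16 (Lower bound for FIR models).** There is a $c_0>0$ such that, for every sufficiently large $m$, there are a system (1) and data with the following properties.

- The dimensions are $n_x=n_u=n_y=3$, the degree is at most six, and $\Sigma=\{F^*\}$.
- Assumptions 2 and 5 hold with $\mathbb P,M,\rho,L_u,L_h$ independent of $m$.
- We have $\Phi_{\rm AE}(F^*)\le1$, but $\gamma_{F^*}(G)\ge1+c_0/(m\ln^2m)$ for all $G\in\mathcal G_m$.

The construction forces the frequency response of a good model to have an approximate corner. As in Bernstein's classical result for $|x|$, polynomials approximate such a corner slowly.

*Proof.* Put $a=1/(50(1+2\ln m))$ and $\delta=m^{-2}$. For a signal $f$, write
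$$\mathsf Af(t)=\tfrac12\big(f(t)+f(t-1)\big),\qquad\mathsf Df(t)=f(t)-f(t-1).$$
The input is $u=(v,24\varphi)$ with $v\in[-1,1]^2$ and $\varphi\in[-1,1]$. Identifying $\mathbb R^2$ with $\mathbb C$, define
$$\mathcal N_0v=\big((\mathsf Av_1)^2,(\mathsf Av_2)^2\big),\qquad\mathcal N_\pm v=(1-\delta)\mathsf Av\pm\mathrm ia\,\mathsf Dv.$$
With the convex weights $\pi_\pm=\varphi^4(1\pm\varphi)/2$ and $\pi_0=1-\varphi^4$, the output is
$$y=\Big(\sum_{\sigma\in\{-,0,+\}}\pi_\sigma\,\mathcal N_\sigma v,\ \ 24(\mathsf A\varphi)^2\Big).$$
This is (1) with $x(t+1)=u(t)$, $z=(x,u)$ and $\mathbb X=\mathbb U$. We can take $M=L_u=1$ and $\rho=1/2$, and the coefficients of $h$ are bounded uniformly in $m$.

To obtain $\Sigma=\{F^*\}$, use the noise bound $|\tilde d_i|\le1$. Sample each member of a spanning set of regressors twice, with opposite unit noise vectors. The two resulting balls meet in a single point.

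For the upper bound, we use the model $(v,24\varphi)\mapsto(\Lambda v,0)$, where
$$\Lambda v(t)=\sum_{j=1}^{m^2}\lambda_j\big(v(t)-v(t-j)\big),\qquad\lambda_j=\frac{2a}{j^2},\qquad\mu:=\sum_jj\lambda_j\le\frac1{25}.$$
By causality, Steps 1–3 need only consider finitely supported inputs on $\mathbb Z$.

*Step 1: $\|\mathcal N_0v-\Lambda v\|\le\|v\|$.* For a scalar signal with $|f|\le1$, let
$$E(f):=\|f\|^2-\|(\mathsf Af)^2\|^2=\sum_t\Big[\tfrac14(\mathsf Df)^2+(\mathsf Af)^2\big(1-(\mathsf Af)^2\big)\Big].$$
From $|\mathsf Af|+|\mathsf Df|/2\le1$, we get $|\mathsf Df|\le2(1-(\mathsf Af)^2)$. Together with $\mathsf D(f^3)=\mathsf Df\,\big(3(\mathsf Af)^2+\frac14(\mathsf Df)^2\big)$, this yields
$$\|\mathsf Df\|^2\le4E(f),\qquad\sum_t|\mathsf D(f^3)|\le6E(f).\tag{13}$$
The latter is a discrete inequality of Modica–Mortola type.

We also have $\|\Lambda f\|\le\mu\|\mathsf Df\|$ and $|(\mathsf Af)^2-f^2|\le|\mathsf Df|$. Since $\alpha^2|\alpha-\beta|\le\frac43|\alpha^3-\beta^3|$ for real $\alpha,\beta$,
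$$\sum_t(\mathsf Af)^2|\Lambda f|\le\tfrac43\mu\sum_t|\mathsf D(f^3)|+\mu\|\mathsf Df\|^2\le12\mu E(f).$$
Therefore
$$\|(\mathsf Af)^2-\Lambda f\|^2\le\|f\|^2-(1-24\mu-4\mu^2)E(f)\le\|f\|^2.$$
Apply this to $v_1$ and $v_2$.

*Step 2: $\|\mathcal N_\pm v-\Lambda v\|\le\|v\|$.* At frequency $\nu\in[-\pi,\pi]$, the operator $\mathcal N_\pm$ has symbol $\mathrm e^{-\mathrm i\nu/2}b$, where
$$b=(1-\delta)\cos\tfrac\nu2\mp2a\sin\tfrac\nu2.$$
Put $\beta=|\sin(\nu/2)|$. The symbol $\hat\Lambda=\sum_j\lambda_j(1-\mathrm e^{-\mathrm ij\nu})$ satisfies $|\hat\Lambda|\le2\mu\beta$. Furthermore,
$$\sum_{j\ge1}\frac{1-\cos j\nu}{j^2}=\frac{\pi|\nu|}2-\frac{\nu^2}4\ge\beta,$$
and the terms with $j>m^2$ contribute at most $2/m^2$. Hence $\operatorname{Re}\hat\Lambda\ge2a\beta-\delta$. With $\cos(\nu/2)\le1-\beta^2/2$ and $\delta\le1/2$, this gives
$$-\tfrac12\le b-\operatorname{Re}\hat\Lambda\le1-\beta^2/4.$$
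Since $|\mathrm e^{\mathrm i\nu/2}-1|\le\sqrt2\beta$, the real part of $b-\mathrm e^{\mathrm i\nu/2}\hat\Lambda$ differs from this quantity by at most $3\mu\beta^2\le\beta^2/8$. Consequently,
$$|b-\mathrm e^{\mathrm i\nu/2}\hat\Lambda|^2\le(1-\beta^2/8)^2+4\mu^2\beta^2\le1.$$
Parseval's identity proves the claim.

*Step 3: switching.* Let $\sigma(t)\in\{-,0,+\}$ have $k$ switches. On a maximal interval $I$ where $\sigma$ is constant, compare the errors $\mathcal N_\sigma v-\Lambda v$ and $\mathcal N_\sigma v_I-\Lambda v_I$. Here $v_I$ equals $v$ on $I$ and is zero elsewhere.

All components of both errors are bounded by $2$. In each component, the $\mathcal N_\sigma$-terms differ only at the first time of $I$, and by at most $3$. The absolute differences of the $\Lambda$-terms sum over $I$ to at most $\mu\le1$. The squared norms on $I$ thus differ by at most $2\cdot4\cdot4=32$, and they agree on the first interval. By Steps 1 and 2,
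$$\|\mathcal N_{\sigma(\cdot)}v-\Lambda v\|^2\le\|v\|^2+32k.$$

Draw $\vartheta$ uniformly from $[0,1]$. Set $\sigma(t)=+$ if $\vartheta<\pi_+(t)$, set $\sigma(t)=-$ if $\vartheta>1-\pi_-(t)$, and set $\sigma(t)=0$ otherwise. Then $\sigma(t)$ has distribution $\pi(t)$. Since $|\mathrm d\pi_\pm/\mathrm d\varphi|\le\frac92\varphi^2$, (13) bounds the expected number of switches by
$$\sum_t\big(|\mathsf D\pi_+|+|\mathsf D\pi_-|\big)\le3\sum_t|\mathsf D(\varphi^3)|\le18E(\varphi).$$
Jensen's inequality and $32\cdot18=24^2$ give
$$\|y-(\Lambda v,0)\|^2\le\|v\|^2+24^2E(\varphi)+24^2\|(\mathsf A\varphi)^2\|^2=\|u\|^2.$$
Thus $\Phi_{\rm AE}(F^*)\le1$.

*Step 4: constant inputs.* Let $G\in\mathcal G_m$ satisfy $\gamma_{F^*}(G)\le1+\epsilon$, where we may assume $0\le\epsilon\le1/m$. Put
$$\theta_j=\tfrac12\big((g_j)_{11}+(g_j)_{22}\big),\qquad\Theta(\nu)=\sum_{j=0}^m\theta_j\cos j\nu.$$
For $L$ steps, apply $v_i=\pm1$ with the other inputs zero. The $i$-th error component sums to
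$$L-\tfrac34\mp\sum_j(g_j)_{ii}\max(L-j,0).$$
By Cauchy–Schwarz, this is at most $(1+\epsilon)L$. Using both signs and $i=1,2$, we get
$$\Big|\sum_j\theta_j\max(L-j,0)\Big|\le1+\epsilon L.$$
Dividing by $L$ and letting $L\to\infty$ gives $|\Theta(0)|\le\epsilon$. Hence $r_L=\sum_j\theta_j\min(j,L)$ satisfies $|r_L|\le1+2\epsilon L\le3$ for $L\le m$.

Let $d_L=\cos((L-1)\nu)-\cos(L\nu)$. Summation by parts yields
$$\Theta(0)-\Theta(\nu)=\sum_{L=1}^md_L(r_L-r_{L-1})=d_mr_m+\sum_{L=1}^{m-1}(d_L-d_{L+1})r_L.$$
As $|d_m|\le m\nu^2$ and $|d_L-d_{L+1}|\le\nu^2$,
$$\Theta(\nu)\le\epsilon+6m\nu^2.\tag{14}$$

*Step 5: rotating inputs.* For $0<\nu\le1$ and $\sigma=\pm1$, apply $\varphi\equiv\sigma$ and $v(t)=\mathrm e^{-\mathrm i\sigma\nu t}$. Let $q(t)=(v(t),24)\in\mathbb R^3$, so that $|q|^2=|u|^2=577$. By Cauchy–Schwarz, the time average of $q^T(y-Gu)$ is at most $577(1+\epsilon)$. For $t\ge1$,
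$$q^Ty=576+(1-\delta)\cos^2\tfrac\nu2+a\sin\nu\ge577-\delta-\frac{\nu^2}4+\frac{a\nu}2.$$
The average of $u(t-j)q(t)^T$ over time and both signs $\sigma$ is $\frac12\cos(j\nu)\operatorname{diag}(1,1,0)$. So the corresponding average of $q^TGu$ is $\Theta(\nu)$. Together with (14), this gives
$$578\,\epsilon\ge\frac{a\nu}2-7m\nu^2-\delta.$$
For $\nu=a/(28m)$, the right-hand side equals $a^2/(112m)-m^{-2}$. For large $m$, this is at least a positive constant times $1/(m\ln^2m)$. ∎

The system in Theorem 16 depends on $m$. The theorem limits guarantees that are uniform over the class, such as Theorem 12(iii). It does not exclude faster convergence for a particular system or for models with optimized poles.

### B. Asymptotic consistency of the inference

For sufficiently informative data, only the true system needs to be assumed stable.

**Corollary 17 (Consistency).** Let $\mathbb P=\mathbb X\times\mathbb U$. Suppose that $F^*z$ maps $\mathbb P$ into the interior of $\mathbb X$ and that $H_{F^*}$ satisfies (4). Then there are $r_0,C_1,C_2>0$, independent of the data, with the following property. If $r:=\max_{F\in\Sigma}\|F-F^*\|_{\rm Fr}\le r_0$, then
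$$\Phi_{\rm AE}(F^*)\le\Phi^{\rm c}_{m,\infty}\le\inf_{G\in\mathcal G_m}\gamma_{F^*}(G)+C_2r\le\Phi_{\rm AE}(F^*)+\frac{C_1}{m+1}+C_2r.$$

*Proof.* By compactness, $\mathbb X$ is invariant for all $F$ near $F^*$. Choose $k$ with $M\rho^k\le1/4$. The $k$-step transition maps of $F$ and $F^*$ differ by a polynomial in the initial state whose coefficients are $O(\|F-F^*\|_{\rm Fr})$, uniformly in the inputs. For small $r_0$, this difference has Lipschitz constant at most $1/4$ on $\mathbb X$.

Hence all $k$-step maps contract by $1/2$, and the maps over fewer steps are uniformly Lipschitz. Assumption 5 thus holds with constants independent of the data. The claim follows from (11), (12) and Lemma 6. ∎

Conditions for $r\to0$ are given in [1, Theorem 26]. Finite-sample bounds for set-membership estimation, such as those in [17], can be inserted whenever their hypotheses hold.

### C. Comparison in an example

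Consider
$$x_1^+=x_2-x_1^2,\qquad x_2^+=u+(x_2-x_1^2)^2,\qquad y=x_1,$$
with $\mathbb X=\{|x_1|\le4,\ |x_2-x_1^2|\le3\}$ and $\mathbb U=[-2,2]$. In the coordinates $(x_1,x_2-x_1^2)$, this is a delay line. Hence $y(t)=u(t-2)$ and the AE-NLM is zero.

The system maps $\mathbb X\times\mathbb U$ into the interior of $\mathbb X$ and forgets its initial state after two steps. Corollary 17 therefore gives $\Phi^{\rm c}_{2,\infty}\le C_2r$ whenever $r\le r_0$.

In contrast, [1, Theorem 10] is infeasible for every data set and every $\Phi$. To see this, set the input and the model state to zero in its dissipation inequality. This gives a norm $|x|_X=(x^TXx)^{1/2}$ with $|F^*z(x,0)|_X\le|x|_X$ on $\mathbb X$. The points $(0,\pm2)$ are mapped to $(\pm2,4)$, so
$$|(0,8)|_X\le|(2,4)|_X+|(-2,4)|_X\le2|(0,2)|_X,$$
which is impossible. Both points are reachable from the origin, so choosing a smaller invariant state set would not help.

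## VII. Conclusions

Under invariance and incremental exponential stability, the hierarchy (6) converges to the tightest bounds on the AE-NLM that noisy data permit, both with and without a common linear model. The cost of FIR memory $m$ is $O(1/m)$, which is uniformly optimal up to a factor $\ln^2m$. Under bounded state energy alone, the hierarchy converges to the best bound valid for all initial states.

The logarithmic gap and a bound on the SOS degree remain open. The programs grow quickly with the memory and the number of unknown coefficients, and we have not tested them numerically. Exploiting the sparsity of the register is a natural next step.
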